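\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bs}{\mathbf s}
\newcommand{\bc}{\mathbf c}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bg}{\mathbf g}
\newcommand{\mW}{\mathbf W}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\MP}{MP}

\title{A Short Proof of the Complexity Bounds for\\ Non-smooth Decentralized Saddle-Point Problems}
\author{Claude}
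\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuruzov, Rogozin, Yarmoshik and Gasnikov showed that mirror-prox sliding solves non-smooth convex-concave saddle-point problems over a network with $O(\sqrt\chi/\eps)$ communication rounds and $O(1/\eps^2)$ subgradient calls per node. We give a short self-contained proof of their theorem, for the same algorithm, parameters and accuracy criterion. The iterates are compared with consensus points only, and the communication term then telescopes by a polarization identity. Neither the convergence theory of sliding for variational inequalities nor Lagrange duality is needed. The argument also shows that ordinary Mirror-Prox with a constant step attains the same bounds. In the stochastic case it gives a number of rounds independent of the confidence level.
\end{abstract}

\section{Introduction}

This note concerns non-smooth saddle-point problems (SPP) whose data are spread over the nodes of a network. A method for such problems has two costs, communication rounds and local subgradient calls. The aim is to make the first much smaller than the second.

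For non-smooth minimization this was achieved by primal-dual methods with inexact local steps \cite{LLZ,Scaman} and by gradient sliding applied to a quadratic penalty \cite{GDG}. Lower bounds are given in \cite{Scaman}. Smooth decentralized SPP were treated in \cite{Rogozin}. The non-smooth SPP is the subject of Kuruzov, Rogozin, Yarmoshik and Gasnikov \cite{KRYG}. Their proof extends the theory of mirror-prox sliding \cite{LO} for variational inequalities to an inexact setting, applies it to a penalized SPP, and returns to the constrained problem through three lemmas on penalties and dual solutions. Later work treats time-varying networks \cite{Kovalev,DG} and multi-level sliding \cite{NG}, with more elaborate accelerated schemes. We know of no other proof of the main theorem of \cite{KRYG} (Theorem~3.6 there).

Our proof starts from the observation that the penalized SPP never has to be solved. The accuracy criterion compares the output with consensus points, and every gradient of the penalty $G$ is orthogonal to such points. What remains of the communication term is controlled by the inequality
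\[
\ip{\nabla G(\bs+\bc),\bv}+\tfrac L2\|\bv-\bc\|^2\ \ge\ G(\bs+\bv)-G(\bs).
\]
It holds for all vectors $\bs,\bc,\bv$ and every quadratic form $0\le G\le\frac L2\|\cdot\|^2$, and it telescopes when $\bs$ is a running sum of iterates. This inequality involves no momentum weights, so it also proves the same bounds for a method with no acceleration and no step-size schedule.

Several ingredients are known. The one-step estimate of Section~\ref{sec:step} is that of Nemirovski \cite{Nem} and Lan and Ouyang \cite{LO}, with an additive error as in \cite{Stonyakin,KRYG}. We prove it in full. Malitsky \cite{Mal} used running sums and exact identities for quadratics to write a primal-dual method in the form of an accelerated one, and we use this correspondence in the opposite direction. Deducing feasibility from a quadratic inequality is standard \cite{GDG,Mal}.

\medskip\noindent\textbf{Problem statement.}
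Let $X,Y$ be compact convex sets. The problem is
\[
\min_{x\in X}\max_{y\in Y}\ \frac1m\sum_{i=1}^m f_i(x,y),
\]
where the convex-concave function $f_i$ is known only to node $i$ of a connected undirected graph. In one communication round, neighbours exchange vectors. As in \cite{KRYG}, the subgradients used below are assumed to exist and the extrema to be attained.

\medskip\noindent\textbf{Notations.}
The norm is Euclidean. For a differentiable $1$-strongly convex prox-function $d$, put $V(u,z)=d(z)-d(u)-\ip{\nabla d(u),z-u}$. Thus $V(u,z)\ge\frac12\|z-u\|^2$.

\medskip\noindent\textbf{Paper organization.}
Section~\ref{sec:step} analyzes one local step. Section~\ref{sec:setup} fixes the decentralized setting, and Section~\ref{sec:penalty} proves two facts about the penalty. The main theorem is in Section~\ref{sec:main} and the constant-step method in Section~\ref{sec:const}. Sections~\ref{sec:disc} and~\ref{sec:concl} compare the proofs and conclude.

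\section{The mirror-prox step with inexactness}\label{sec:step}

Let $H$ be a vector field on a compact convex set $Z$. We use the condition of \cite{KRYG}.

\begin{assumption}\label{as:H}
There are $M>0$ and $\delta\ge0$ such that, for all $w,u,u'\in Z$,
\[
\ip{H(w)-H(u),w-u'}\le\tfrac M2\|w-u\|^2+\tfrac M2\|w-u'\|^2+\delta .
\]
\end{assumption}

\noindent\textbf{Deterministic case.}
Take a current point $u\in Z$, a vector $g$, an anchor $c\in Z$, and numbers $\beta\ge0$, $\eta\ge M$. Put $\ell(z)=\ip{g,z}+\beta V(c,z)+\eta V(u,z)$. The step $(w,u^+)=\MP_H(u;g,c,\beta,\eta)$ is
\begin{equation}\label{eq:step}
w=\argmin_{z\in Z}\ \ell(z)+\ip{H(u),z},\qquad
u^+=\argmin_{z\in Z}\ \ell(z)+\ip{H(w),z}.
\end{equation}
For $g=0$ and $\beta=0$ this is the ordinary Mirror-Prox step of size $1/\eta$.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{as:H}, for all $z\in Z$,
\begin{equation}\label{eq:onestep}
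\ip{H(w)+g,w-z}+\beta V(c,w)\le\beta V(c,z)+\eta V(u,z)-(\beta+\eta)V(u^+,z)+\delta .
\end{equation}
\end{lemma}

\begin{proof}
Each objective in \eqref{eq:step} is $(\beta+\eta)d$ plus an affine function. By first-order optimality, its value at any point $z$ exceeds its value at the minimizer $z^\circ$ by at least $(\beta+\eta)V(z^\circ,z)$. Use this for the first objective at $u^+$ and for the second at $z$, and add:
\begin{equation}\label{eq:two}
\ell(w)-\ell(z)+\ip{H(w),w-z}+(\beta+\eta)V(u^+,z)\le\ip{H(w)-H(u),w-u^+}-(\beta+\eta)V(w,u^+).
\end{equation}
By Assumption~\ref{as:H}, the right side is at most $\eta V(u,w)+\delta-\frac{\eta-M}2\|w-u^+\|^2$. Drop the last term and substitute the definition of $\ell$.
\end{proof}

\noindent\textbf{Stochastic case.}
The next lemma is needed only for Theorem~\ref{thm:stoch}.

\begin{lemma}\label{lem:noise}
Let $\eta>M$, and replace $H(u)$, $H(w)$ in \eqref{eq:step} by $H(u)+\xi$, $H(w)+\xi'$. Then \eqref{eq:onestep} holds with $\frac{\|\xi'-\xi\|^2}{2(\eta-M)}+\ip{\xi',z-w}$ added to its right side.
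\end{lemma}

\begin{proof}
The left side of \eqref{eq:two} gains $\ip{\xi',w-z}$. The right side gains $\ip{\xi'-\xi,w-u^+}$, which is at most $\frac{\|\xi'-\xi\|^2}{2(\eta-M)}+\frac{\eta-M}2\|w-u^+\|^2$. The last summand cancels the term dropped above.
\end{proof}

\section{Mirror-prox sliding over a network}

\subsection{Decentralized setting}\label{sec:setup}

Bold letters denote stacked local variables: $\bx\in X_m=X^m$, $\by\in Y_m=Y^m$ and $\bz=(\bx,\by)\in Z_m=X_m\times Y_m$. The divergence $V$ on $Z_m$ is the sum of the local divergences. Fix a starting point $\bz_0\in Z_m$ and let $\Omega^2=\sup_{\bz\in Z_m}V(\bz_0,\bz)$. Put
\[
F(\bx,\by)=\sum_{i=1}^mf_i(x_i,y_i),\qquad H=(\nabla_{\bx}F,-\nabla_{\by}F),\qquad \Delta(\bz',\bz)=F(\bx',\by)-F(\bx,\by'),
\]
where $H$ is any selection of subgradients made at the nodes. A step \eqref{eq:step} on $Z_m$ splits over the nodes and needs no communication. The function $\Delta(\cdot,\bz)$ is convex, and the two subgradient inequalities at $\bz'$ add up to
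\begin{equation}\label{eq:sub}
\Delta(\bz',\bz)\le\ip{H(\bz'),\bz'-\bz}.
\end{equation}
Let $C_x\subset X_m$ and $C_y\subset Y_m$ be the sets of consensus points, whose $m$ blocks coincide. With $C=C_x\times C_y$, define
\[
\Gap(\bz')=\max_{\bz\in C}\Delta(\bz',\bz)=\max_{\by\in C_y}F(\bx',\by)-\min_{\bx\in C_x}F(\bx,\by').
\]

A gossip matrix is a symmetric positive semidefinite $m\times m$ matrix whose off-diagonal entries vanish outside the edges and whose kernel consists of the constant vectors. Given two such matrices $\widetilde W_x,\widetilde W_y$, let $\mW_x=(\widetilde W_x\otimes I)^{1/2}$ and $\mW_y=(\widetilde W_y\otimes I)^{1/2}$. Let $\lambda_x,\lambda_y$ be the smallest positive eigenvalues of $\widetilde W_x,\widetilde W_y$, and let $\chi$ be the larger of $\lambda_{\max}(\widetilde W_x)/\lambda_x$ and $\lambda_{\max}(\widetilde W_y)/\lambda_y$.

Fix $\eps>0$. The penalty coefficients are defined as follows.
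\begin{itemize}
\item Let $\by^*(\bx)$ maximize $F(\bx,\cdot)$ over $C_y$. Let $D_y$ bound the norms of all subgradients of $-F(\bx,\cdot)$ at $\by^*(\bx)$, for all $\bx\in X_m$. Set $R_\beta=D_y/\sqrt{\lambda_y}$.
\item Let $\bx^*$ minimize the convex function $\varphi(\bx)=\max_{\by\in Y_m}\big[F(\bx,\by)-R_\beta^2\|\mW_y\by\|^2/\eps\big]$ over $C_x$. Let $D_x$ bound the norms of all subgradients of $\varphi$ at $\bx^*$. Set $R_\alpha=D_x/\sqrt{\lambda_x}$.
\end{itemize}
The least such bounds give exactly the coefficients of \cite{KRYG}. (The function used there is $\varphi$ plus the penalty in $\bx$, which vanishes on $C_x$ together with its gradient.) The goal is a point $\bz\in Z_m$ with
\begin{equation}\label{eq:goal}
\Gap(\bz)\le2\eps,\qquad\|\mW_x\bx\|\le\frac{2\eps}{R_\alpha},\qquad\|\mW_y\by\|\le\frac{2\eps}{R_\beta}.
\end{equation}
Finally, take $D\ge\max(D_x,D_y)$ and put
\[
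L=\frac{2D^2\chi}{\eps},\qquad r=\frac{D\Omega\sqrt\chi}{\eps},\qquad\text{so that}\quad L\Omega^2=2\eps r^2 .
\]
We assume $r\ge1$. This is implicit in a bound of $O(r)$ rounds and is used only to absorb rounding.

\subsection{Two facts about the penalty}\label{sec:penalty}

Write $a(\bx)=R_\alpha\|\mW_x\bx\|/\eps$ and $b(\by)=R_\beta\|\mW_y\by\|/\eps$. The penalty is the quadratic form
\[
G(\bz)=\eps\,a(\bx)^2+\eps\,b(\by)^2,\qquad 0\le G(\bz)\le\tfrac L2\|\bz\|^2 .
\]
Its gradient is a linear map whose values are orthogonal to every point of $C$. One evaluation of $\nabla G$ takes one communication round.

\begin{lemma}\label{lem:key}
For all vectors $\bs,\bc,\bv$,
\[
\ip{\nabla G(\bs+\bc),\bv}+\tfrac L2\|\bv-\bc\|^2\ge G(\bs+\bv)-G(\bs).
\]
\end{lemma}

\begin{proof}
Add the polarization identities
\[
\ip{\nabla G(\bs),\bv}=G(\bs+\bv)-G(\bs)-G(\bv),\qquad \ip{\nabla G(\bc),\bv}=G(\bc)+G(\bv)-G(\bv-\bc),
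\]
and use $G(\bc)\ge0$ and $G(\bv-\bc)\le\frac L2\|\bv-\bc\|^2$.
\end{proof}

The second fact reduces the three requirements in \eqref{eq:goal} to one.

\begin{lemma}\label{lem:goal}
If $\bz\in Z_m$ and $\Gap(\bz)+G(\bz)\le\frac32\eps$, then $\bz$ satisfies \eqref{eq:goal}.
\end{lemma}

\begin{proof}
We use the first-order optimality condition \cite[Theorems 23.4 and 27.4]{Rock}: if $\bx^*$ minimizes a convex function over a convex set and the subdifferential at $\bx^*$ is non-empty and bounded, then some subgradient $\bv$ at $\bx^*$ satisfies $\ip{\bv,\bx'-\bx^*}\ge0$ for all $\bx'$ in the set.

Let $\Pi$ replace every block of a vector by the mean of the blocks. Then $\Pi\bx\in C_x$ and $\|\bx-\Pi\bx\|\le\|\mW_x\bx\|/\sqrt{\lambda_x}$. Taking $\bx'=\Pi\bx$ in the optimality condition for $\varphi$, we get
\[
\varphi(\bx)-\varphi(\bx^*)\ge\ip{\bv,\bx-\bx^*}\ge\ip{\bv,\bx-\Pi\bx}\ge-\eps a(\bx).
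\]
Put $\psi(\bx)=\max_{\by\in C_y}F(\bx,\by)$. The same argument for $-F(\bx,\cdot)$ gives $F(\bx,\by)\le\psi(\bx)+\eps b(\by)$ on all of $Z_m$. Since $b-b^2\le\frac14$, we have $\psi\le\varphi\le\psi+\eps/4$. Hence, with $a=a(\bx)$ and $b=b(\by)$,
\begin{equation}\label{eq:lower}
\Gap(\bz)\ge\psi(\bx)-F(\bx^*,\by)\ge\varphi(\bx)-\tfrac\eps4-\varphi(\bx^*)-\eps b\ge-\eps\big(a+b+\tfrac14\big).
\end{equation}
The hypothesis now gives $(a-\frac12)^2+(b-\frac12)^2\le\frac94$, so $a,b\le2$. Also $\Gap(\bz)\le\frac32\eps$, because $G\ge0$.
\end{proof}

\subsection{Main result}\label{sec:main}

\noindent\textbf{Deterministic case.}
Algorithm~\ref{alg:mps} is the method of \cite{KRYG}, and Theorem~\ref{thm:main} is their main theorem with explicit constants.

\begin{algorithm}[H]
\caption{Mirror-prox sliding \cite{LO,KRYG}}\label{alg:mps}
\begin{algorithmic}[1]
\STATE $\bar\bz_0=\bz_0$
\FOR{$k=1,\dots,N$}
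\STATE $\bg_k=\nabla G\big((1-\gamma_k)\bar\bz_{k-1}+\gamma_k\bz_{k-1}\big)$, \ $\bz_k^0=\bz_{k-1}$ \hfill(one communication round)
\STATE $(\tilde\bz_k^t,\bz_k^t)=\MP_H(\bz_k^{t-1};\bg_k,\bz_{k-1},\beta_k,\eta_k^t)$ for $t=1,\dots,T_k$ \hfill(local steps)
\STATE $\bz_k=\bz_k^{T_k}$, \ $\tilde\bz_k=\frac1{T_k}\sum_{t=1}^{T_k}\tilde\bz_k^t$, \ $\bar\bz_k=(1-\gamma_k)\bar\bz_{k-1}+\gamma_k\tilde\bz_k$
\ENDFOR
\RETURN $\bar\bz_N$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $H$ satisfy Assumption~\ref{as:H} on $Z_m$ with $\delta\le\eps$. Run Algorithm~\ref{alg:mps} with
\[
\gamma_k=\frac2{k+1},\qquad\beta_k=\frac{2L}k,\qquad T_k=\Big\lceil\frac{kM}L\Big\rceil,\qquad\eta_k^t=\beta_k(t-1)+\frac{LT_k}k,
\]
and $N=\lceil5r\rceil$. Then $\bar\bz_N$ satisfies \eqref{eq:goal}. The numbers of rounds and of subgradient calls per node satisfy
\[
N_{\mathrm{rounds}}\le\frac{6D\Omega\sqrt\chi}{\eps},\qquad N_{\nabla F}\le\frac{21M\Omega^2+12D\Omega\sqrt\chi}{\eps}.
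\]
\end{theorem}

\begin{proof}
Fix $\bz\in C$. We have $\eta_k^t\ge LT_k/k\ge M$ and $\beta_k+\eta_k^t=\eta_k^{t+1}$, so \eqref{eq:onestep} applies and telescopes in $t$. Since $\beta_kT_k+\eta_k^1=\eta_k^{T_k+1}=3LT_k/k$, its right sides add up to
\[
\frac{3LT_k}k\big[V(\bz_{k-1},\bz)-V(\bz_k,\bz)\big]+T_k\delta .
\]
On the left sides use \eqref{eq:sub}, the bound $V(c,w)\ge\frac12\|w-c\|^2$ and Jensen's inequality. After multiplication by $k/T_k$,
\begin{equation}\label{eq:local}
k\Delta(\tilde\bz_k,\bz)+k\ip{\bg_k,\tilde\bz_k}+L\|\tilde\bz_k-\bz_{k-1}\|^2\le3L\big[V(\bz_{k-1},\bz)-V(\bz_k,\bz)\big]+k\delta,
\end{equation}
where we used $\ip{\bg_k,\bz}=0$.

Let $S_k=k(k+1)/2$ and $\bs_k=S_k\bar\bz_k$. Since $\gamma_k=k/S_k$, the outer updates read
\[
\bs_0=0,\qquad\bs_k=\bs_{k-1}+k\tilde\bz_k,\qquad S_k\bg_k=\nabla G(\bs_{k-1}+k\bz_{k-1}).
\]
Apply Lemma~\ref{lem:key} to $(\bs,\bc,\bv)=(\bs_{k-1},k\bz_{k-1},k\tilde\bz_k)$ and divide by $S_k$. As $k^2/2\le S_k$ and $S_{k-1}\le S_k$,
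\[
k\ip{\bg_k,\tilde\bz_k}+L\|\tilde\bz_k-\bz_{k-1}\|^2\ge\frac{G(\bs_k)-G(\bs_{k-1})}{S_k}\ge S_kG(\bar\bz_k)-S_{k-1}G(\bar\bz_{k-1}).
\]
Insert this into \eqref{eq:local} and sum over $k$. By convexity of $\Delta(\cdot,\bz)$,
\begin{equation}\label{eq:final}
S_N\big[\Delta(\bar\bz_N,\bz)+G(\bar\bz_N)-\delta\big]\le3L\Omega^2 .
\end{equation}
Maximizing over $\bz\in C$ gives $\Gap(\bar\bz_N)+G(\bar\bz_N)\le\delta+12\eps r^2/N^2\le\frac32\eps$, and Lemma~\ref{lem:goal} applies.

There are $N\le6r$ rounds. The number of calls is $2\sum_kT_k\le2N+N(N+1)M/L\le12r+42r^2M/L$, and $r^2/L=\Omega^2/(2\eps)$.
\end{proof}

For bounded subgradients the lower bound \eqref{eq:lower} takes one line.

\begin{corollary}\label{cor:bounded}
Let $\|H\|\le L_0$ on $Z_m$. Put $M=2L_0^2/\eps$, and use $L_0$ in place of $D_x$, $D_y$ and $D$. Then Algorithm~\ref{alg:mps} reaches \eqref{eq:goal} with
\[
N_{\mathrm{rounds}}=O\Big(\frac{L_0\Omega\sqrt\chi}\eps\Big),\qquad N_{\nabla F}=O\Big(\frac{L_0^2\Omega^2}{\eps^2}+\frac{L_0\Omega\sqrt\chi}\eps\Big).
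\]
\end{corollary}

\begin{proof}
Assumption~\ref{as:H} holds with $\delta=\eps$, because $2L_0t\le\frac M2t^2+\eps$ for all $t$. The defining properties of $D_x,D_y$ were used only for the lower bound on $\Gap$ in \eqref{eq:lower}. That bound now follows from \eqref{eq:sub}:
\[
\Gap(\bz)\ge\Delta(\bz,\Pi\bz)=-\Delta(\Pi\bz,\bz)\ge-L_0\|\bz-\Pi\bz\|\ge-\eps(a+b).\qedhere
\]
\end{proof}

\noindent\textbf{Stochastic case.}
Suppose that each oracle call returns the value of $H$ plus an error. Conditionally on the past, the error has mean zero and second moment at most $\sigma^2$, where $\sigma>0$. We use the schedule of \cite{KRYG} with the variance bound $\sigma^2/p$ in place of $\sigma^2$.

\begin{theorem}\label{thm:stoch}
Let $p\in(0,1)$. In the setting of Theorem~\ref{thm:main} or Corollary~\ref{cor:bounded}, run Algorithm~\ref{alg:mps} with this oracle, with $N=\lceil10r\rceil$ and with $T_k=\big\lceil\frac{\sqrt3kM}L+\frac{Nk^2\sigma^2}{p\,\Omega^2L^2}\big\rceil$. Then $\bar\bz_N$ satisfies \eqref{eq:goal} with probability at least $1-p$, and
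\[
N_{\mathrm{rounds}}=O\Big(\frac{D\Omega\sqrt\chi}\eps\Big),\qquad N_{\nabla F}=O\Big(\frac{M\Omega^2+D\Omega\sqrt\chi}\eps+\frac{\sigma^2\Omega^2}{p\,\eps^2}\Big).
\]
\end{theorem}

\begin{proof}
Let $\xi_{kt},\xi'_{kt}$ be the two errors in step $(k,t)$. Repeat the proof of Theorem~\ref{thm:main} with Lemma~\ref{lem:noise}. Since $\|\bz-\bz_0\|\le\sqrt2\,\Omega$ on $Z_m$, the right side of \eqref{eq:final} grows by at most $E_1+E_2+E_3$, uniformly in $\bz$, where
\[
E_1=\sum_{k,t}\frac k{T_k}\frac{\|\xi'_{kt}-\xi_{kt}\|^2}{2(\eta_k^t-M)},\qquad
E_2=\sum_{k,t}\frac k{T_k}\ip{\xi'_{kt},\bz_0-\tilde\bz_k^t},\qquad
E_3=\sqrt2\,\Omega\,\Big\|\sum_{k,t}\frac k{T_k}\xi'_{kt}\Big\|.
\]
We have $\mathbb E\|\xi'_{kt}-\xi_{kt}\|^2\le2\sigma^2$ and $\eta_k^t-M\ge Nk\sigma^2/(pL\Omega^2)$, so $\mathbb EE_1\le pL\Omega^2$. The sums in $E_2$ and $E_3$ consist of martingale differences, because $\tilde\bz_k^t$ is determined before $\xi'_{kt}$ is drawn. Therefore
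\[
\max\big(\mathbb EE_2^2,\ \mathbb EE_3^2\big)\le2\Omega^2\sigma^2\sum_{k=1}^N\frac{k^2}{T_k}\le2p\,(L\Omega^2)^2 .
\]
By Markov's inequality, $E_1,E_2,E_3\le3L\Omega^2$ outside an event of probability at most $\frac p3+\frac{2p}9+\frac{2p}9<p$. Then \eqref{eq:final} holds with $12L\Omega^2$ on the right. Thus $\Gap(\bar\bz_N)+G(\bar\bz_N)\le\delta+48\eps r^2/N^2\le\frac32\eps$, and \eqref{eq:goal} follows as before. Finally,
\[
\sum_kT_k=O\Big(N+\frac{MN^2}L+\frac{N^4\sigma^2}{p\,\Omega^2L^2}\Big),\qquad N^2=O\Big(\frac{L\Omega^2}\eps\Big).\qedhere
\]
\end{proof}

\begin{remark}
The stochastic bounds in \cite{KRYG} carry a factor $1/p$ in the number of rounds and in the noise-free terms. Theorem~\ref{thm:stoch} removes it. Our variance term agrees with their Corollary~3.10. Their Theorem~3.9 prints this term without $p$, and we do not claim that form. Some dependence on $p$ is needed: finding the sign of a mean $\pm\eps$ under Gaussian noise of variance $\sigma^2$ already takes order $\sigma^2\eps^{-2}\log(1/p)$ samples.
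\end{remark}

\subsection{The same bounds with a constant step}\label{sec:const}

If only the complexity bounds are wanted, the four parameter sequences can be discarded. It suffices to make one uninterrupted run of ordinary Mirror-Prox and to shift its field every $T$ steps. The shift in Algorithm~\ref{alg:const} is that of the primal form of the primal-dual method in \cite{Mal}, a relative of P-EXTRA \cite{Shi}. We place the proximal term of that method inside the field, so no local subproblem has to be solved to a prescribed accuracy.

\begin{algorithm}[H]
\caption{Mirror-Prox with a periodically shifted field}\label{alg:const}
\begin{algorithmic}[1]
\STATE $\bu_0=\bv_0=\bz_0$, \ $\bs_0=0$
\FOR{$k=1,\dots,N$}
\STATE $K_k(\bu)=H(\bu)+\frac1N\big[\nabla G(\bs_{k-1}+\bv_{k-1})+L(\bu-\bv_{k-1})\big]$ \hfill(one communication round)
\STATE From $\bu_{k-1}$ make $T$ steps \eqref{eq:step} with the field $K_k$, $g=0$, $\beta=0$ and constant $\eta$, ending at $\bu_k$
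\STATE Let $\bv_k$ be the mean of the $T$ points $w$ of these steps, and $\bs_k=\bs_{k-1}+\bv_k$
\ENDFOR
\RETURN $\bar\bz=\bs_N/N$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:const}
Let $H$ satisfy Assumption~\ref{as:H} on $Z_m$ with $\delta\le\eps$. Take $N=\lceil3r\rceil$, $\eta=M+L/N$ and $T=\lceil\eta N/L\rceil$. Then the output of Algorithm~\ref{alg:const} satisfies \eqref{eq:goal}, and
\[
N_{\mathrm{rounds}}\le\frac{4D\Omega\sqrt\chi}{\eps},\qquad N_{\nabla F}\le\frac{16(M\Omega^2+D\Omega\sqrt\chi)}{\eps}.
\]
\end{theorem}

\begin{proof}
The field $K_k-H$ is $(L/N)$-Lipschitz, so $K_k$ satisfies Assumption~\ref{as:H} with constants $\eta$ and $\delta$. Fix $\bz\in C$ and average \eqref{eq:onestep} over the $T$ steps of stage $k$. By \eqref{eq:sub} and Jensen's inequality,
\begin{multline*}
\Delta(\bv_k,\bz)+\frac1N\Big[\ip{\nabla G(\bs_{k-1}+\bv_{k-1}),\bv_k}+L\ip{\bv_k-\bv_{k-1},\bv_k-\bz}\Big]\\
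\le\frac\eta T\big[V(\bu_{k-1},\bz)-V(\bu_k,\bz)\big]+\delta .
\end{multline*}
Here $2\ip{\bv_k-\bv_{k-1},\bv_k-\bz}=\|\bv_k-\bv_{k-1}\|^2+\|\bv_k-\bz\|^2-\|\bv_{k-1}-\bz\|^2$. So by Lemma~\ref{lem:key} the bracket on the left is at least the increment of $G(\bs_k)+\frac L2\|\bv_k-\bz\|^2$ from $k-1$ to $k$. These increments add up to at least $N^2G(\bar\bz)-L\Omega^2$. Average over $k$, use $\eta/T\le L/N$ and maximize over $\bz\in C$:
\[
\Gap(\bar\bz)+G(\bar\bz)\le\delta+\frac{2L\Omega^2}{N^2}\le\frac32\eps .
\]
Lemma~\ref{lem:goal} gives \eqref{eq:goal}. The counts follow from $N\le4r$ and $2NT\le4N+2MN^2/L$.
\end{proof}

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:main} uses only Lemmas~\ref{lem:step}, \ref{lem:key} and~\ref{lem:goal}. The first of these is shared with \cite{LO,KRYG}. Lemma~\ref{lem:key} replaces the accelerated outer estimate that \cite{KRYG} imports from \cite{LO}, together with its auxiliary weights and compatibility conditions. Lemma~\ref{lem:goal} replaces the three lemmas on the penalized and dual problems. In the stochastic case the auxiliary sequences of virtual iterates are replaced by the Cauchy--Schwarz inequality, a standard device in the Euclidean norm.

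Avoiding the variational inequality also removes a difficulty. The argument in \cite{KRYG} passes from a bound involving $\ip{H(\bz),\bar\bz_N-\bz}$ to the same bound with $\Delta(\bar\bz_N,\bz)$. Convexity gives $\ip{H(\bz),\bar\bz_N-\bz}\le\Delta(\bar\bz_N,\bz)$, which is the wrong direction for that step. We apply \eqref{eq:sub} at the iterates, before averaging, so the step does not arise.

A few conventions of \cite{KRYG} are read here as their proof requires. The radius $\Omega$ is taken over the stacked set $Z_m$, on which the method runs. The constant $D$ bounds all the subgradients that define $R_\alpha$ and $R_\beta$, so that $L$ is a Lipschitz constant of $\nabla G$. The vector $\bg_k$ does not depend on $t$ and is computed once per outer iteration. The second half of a step evaluates $H$ at $\tilde\bz_k^t$, as in their Algorithm~1. For bounded fields we take $M=2L_0^2/\eps$ rather than $L_0^2/(2\eps)$, which ensures $\delta\le\eps$.

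The argument relies on $G$ being quadratic. It therefore does not reprove the auxiliary results of \cite{KRYG} for a general smooth $G$, which the main theorem does not need. Lower bounds are not part of that theorem and are not treated here.

\section{Conclusion}\label{sec:concl}

The complexity bounds for mirror-prox sliding on non-smooth decentralized SPP follow from the one-step Mirror-Prox estimate, a polarization identity, and a comparison of each point with its network average. The same three facts give these bounds for Mirror-Prox with a constant step. Acceleration and varying inner steps are thus not needed to separate the communication cost from the oracle cost in this problem.

\end{document}
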